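# A Short Proof of the Salinetti–Wets Theorem in Finite Dimension, and Its Correction in Reflexive Spaces

Claude

*Autonomous unpublished manuscript*

Salinetti and Wets stated that, for closed convex functions on a reflexive Banach space, any two of pointwise convergence, Mosco convergence and equi-lower semicontinuity imply the third. We give a short proof in finite dimension, based on one convexity inequality, and show that the statement as printed is false in every infinite-dimensional reflexive space. With two changes in the definition of equi-lower semicontinuity, neither of which has any effect in finite dimension, the same proof applies to all closed convex functions on every reflexive space. We also determine exactly the limit functions for which the original conditions turn pointwise convergence into Mosco convergence.

## 1. INTRODUCTION

When a convex minimization problem is approximated by others, the convergence that is easiest to verify is the pointwise convergence of the objectives, $f_\nu\to f$. The convergence suited to minimization and duality is that of the epigraphs, $f_\nu\to^\tau f$, studied by Mosco [1, 2]. Salinetti and Wets [3] related the two by means of three conditions (α), (β), (γ), recalled in Section 2 and together called *equi-lower semicontinuity*. Their Theorems 1–3 amount to the following statement about closed convex functions on a reflexive Banach space $E$.

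**(SW)** *Any two of the following imply the third: $f_\nu\to f$; $f_\nu\to^\tau f$; equi-lower semicontinuity.*

The difficulty lies at the points of $\operatorname{cl}\operatorname{dom}f\setminus\operatorname{dom}f$, about which the three conditions say nothing. The later theorems of Dolecki, Salinetti and Wets [4] and of Rockafellar and Wets [5, Theorem 7.10] need no convexity, but their definitions constrain the sequence at these points too. They therefore assume the step that has to be proved in (SW).

The purpose of this note is to reduce that step to one inequality (Lemma 1). The proof of the equivalence then follows from the definitions. It needs neither the separating hyperplanes and the chain of lemmas of [3] nor the general theorems of [4, 5].

The statement (SW) cannot be proved in its printed generality, because it is false there. We prove the following.

- If $\dim E<\infty$, then (SW) holds as stated (Corollary 1A).
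- In every reflexive space and for every closed convex $f$, it holds once (α) and (γ) are suitably modified (Corollary 1B). The passage from τ-convergence to pointwise convergence needs no modification (Theorem 1(ii)).
- If $\dim E=\infty$, the other two implications of (SW) are both false (Corollary 2A).
- The original conditions give the passage from pointwise convergence to τ-convergence precisely for the limits $f$ described in Theorem 2. These include every $f$ whose domain is closed or has nonempty interior.

Segments joining a limit point to $\operatorname{epi}f$ already appear in [3, Lemma 5], and approaching a boundary point from the relative interior is classical [6, Theorems 6.1 and 7.5]. The arguments for parts (i) and (ii) of Theorem 1 are the usual ones; cf. [3–5]. Our contribution is the direct treatment of the remaining implication, together with its exact range of validity. We know of no earlier source for the results of Section 4, but have not been able to check whether [4] remarks on the failure of (SW).

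Throughout, $E$ is a real reflexive Banach space, and $f$ and $f_\nu$, $\nu\in\mathbf N$, are *closed* (proper and lower semicontinuous) convex functions on $E$. We put
$$D=\operatorname{dom}f=\{x\mid f(x)<+\infty\},\qquad \operatorname{epi}f=\{(x,a)\in E\times\mathbb R\mid f(x)\le a\}.$$
Weak convergence is written $\rightharpoonup$, and the index $\mu$ runs through an infinite subset $\mathbf M$ of $\mathbf N$. As in [3, Sect. 1], finitely many indices may always be disregarded.

## 2. τ-CONVERGENCE AND EQUI-LOWER SEMICONTINUITY

By definition, $f_\nu\to^\tau f$ if
$$w\text{-}\limsup\operatorname{epi}f_\nu\subset\operatorname{epi}f\subset s\text{-}\liminf\operatorname{epi}f_\nu ,$$
both limits being sequential. Written out, these inclusions are as follows.

(τ1) Each $(x,a)\in\operatorname{epi}f$ is the norm limit of points $(x_\nu,a_\nu)\in\operatorname{epi}f_\nu$.

(τ2) We have $f(x)\le a$ whenever $a\in\mathbb R$ and
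$$x_\mu\rightharpoonup x,\qquad f_\mu(x_\mu)\le a\quad\text{for all }\mu\in\mathbf M. \tag{2.1}$$

A constant height suffices in (2.1), since heights tending to $a$ are eventually below $a+\epsilon$.

The conditions of [3] are these.

(α) For each $x\in D$ and $\epsilon>0$ there is a weak neighborhood $U$ of $x$ such that, for large $\nu$, $f_\nu\ge f_\nu(x)-\epsilon$ on $U$.

(β) Each $x\in D$ lies in $\operatorname{dom}f_\nu$ for large $\nu$.

(γ) $f_\nu\to+\infty$ uniformly on each weakly compact subset of $E\setminus\operatorname{cl}D$.

Given (β), it does not matter whether the indices disregarded in (α) may depend on $\epsilon$. Indeed, each $f_\nu$ is weakly lower semicontinuous, so shrinking $U$ accommodates finitely many further $\nu$ with $f_\nu(x)<+\infty$.

We work with the sequential form of (α).

(α′) If $x\in D$, $x_\mu\rightharpoonup x$ and $\epsilon>0$, then $f_\mu(x_\mu)\ge f_\mu(x)-\epsilon$ for large $\mu$.

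Clearly (α) implies (α′). *In finite dimension they are equivalent.* For if (α) fails for $x$ and $\epsilon$, we can choose indices $\nu_1<\nu_2<\cdots$ and points $x_{\nu_k}$ within $1/k$ of $x$ with $f_{\nu_k}(x_{\nu_k})<f_{\nu_k}(x)-\epsilon$, and then (α′) fails.

Finally, $x$ is *accessible* from $D$ if there is $z\in D$ such that $(1-t)x+tz\in D$ for all $t\in(0,1]$. Points of $D$ are accessible, with $z=x$. By the line segment principle, all points of $\operatorname{cl}D$ are accessible if $D$ has an interior point $z$ relative to its closed affine hull. In finite dimension a nonempty convex set always has such a point [6, Theorems 6.1 and 6.2].

## 3. POINTWISE CONVERGENCE AND τ-CONVERGENCE

**LEMMA 1.** *Suppose that $f_\nu\to f$ and that (α′) and (2.1) hold. Then*
$$f(y)\le(1-t)a+tf(z)\quad\text{whenever } t\in[0,1],\ z\in D,\ y=(1-t)x+tz\in D. \tag{3.1}$$
*In particular, if $x$ is accessible from $D$, then $f(x)\le a$.*

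*Proof.* The points $(1-t)x_\mu+tz$ converge weakly to $y$. By (α′) and convexity, for each $\epsilon>0$ and large $\mu$,
$$f_\mu(y)-\epsilon\le f_\mu\big((1-t)x_\mu+tz\big)\le(1-t)a+tf_\mu(z).$$
Let $\mu\to\infty$ and then $\epsilon\downarrow0$ to obtain (3.1). If $x$ is accessible, let $t\downarrow0$ in (3.1) and use the lower semicontinuity of $f$. ∎

**THEOREM 1.** *Suppose that $f$ and $\{f_\nu\}$ are closed convex functions on a reflexive Banach space.*

(i) *If $f_\nu\to f$ and $f_\nu\to^\tau f$, then (α′), (β) and (γ) hold.*

(ii) *If $f_\nu\to^\tau f$ and (α′) holds, then $f_\nu\to f$.*

(iii) *If $f_\nu\to f$, (α′) and (γ) hold, and every point of $\operatorname{cl}D$ is accessible from $D$, then $f_\nu\to^\tau f$.*

*Proof.* (i) For $x\in D$ the limit of $f_\nu(x)$ is finite, which gives (β). If (α′) failed, we would have $f_\mu(x_\mu)\le f(x)-\epsilon/2$ along a subsequence, contrary to (τ2). If (γ) failed on a weakly compact set $C\subset E\setminus\operatorname{cl}D$, there would be $a\in\mathbb R$ and $x_\mu\in C$ with $f_\mu(x_\mu)\le a$. A subsequence would converge weakly to a point of $C$, which by (τ2) would lie in $D$. This is impossible.

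(ii) Applied to constant sequences, (τ2) gives $\liminf f_\nu(x)\ge f(x)$ for every $x$. This settles the case $x\notin D$. For $x\in D$, take $(x_\nu,a_\nu)\to(x,f(x))$ as in (τ1). By (α′), $f_\nu(x)\le a_\nu+\epsilon$ for large $\nu$. Hence $\limsup f_\nu(x)\le f(x)$.

(iii) The points $(x,\max\{a,f_\nu(x)\})$ give (τ1). For (τ2), assume (2.1). The set $\operatorname{cl}D$ is convex, hence weakly closed. If $x$ were outside it, then $x$ and a tail of $\{x_\mu\}$ would form a weakly compact subset of $E\setminus\operatorname{cl}D$ on which (γ) fails. So $x\in\operatorname{cl}D$, and Lemma 1 gives $f(x)\le a$. ∎

**COROLLARY 1A.** *Suppose that $E$ is finite-dimensional. Then (SW) holds.*

*Proof.* Here (α) and (α′) are equivalent, and every point of $\operatorname{cl}D$ is accessible. ∎

To cover every $f$ in every reflexive space, we state (γ) for sequences and replace $\operatorname{cl}D$ by the set of accessible points.

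(γ′) If $x_\mu\rightharpoonup x$ and $x$ is not accessible from $D$, then $f_\mu(x_\mu)\to+\infty$.

The two compactness arguments above show that (γ′) is equivalent to (γ) when every point of $\operatorname{cl}D$ is accessible, and so in particular in finite dimension.

**COROLLARY 1B.** *Suppose that $f$ and $\{f_\nu\}$ are closed convex functions on a reflexive Banach space. Then any two of the following imply the third: $f_\nu\to f$; $f_\nu\to^\tau f$; the conjunction of (α′), (β) and (γ′).*

*Proof.* Since points of $D$ are accessible, (τ2) implies (γ′). Two of the implications thus follow from Theorem 1(i) and (ii). For the third, (τ1) follows from pointwise convergence as before. By (γ′), the point $x$ in (2.1) is accessible, so Lemma 1 gives (τ2). ∎

## 4. THE ORIGINAL CONDITIONS IN INFINITE DIMENSION

This section explains why (α) and (γ) both had to be changed. It is not needed for the proofs above.

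**EXAMPLE 1** (the two convergences do not imply (α)). Let $\dim E=\infty$ and $f=0$. Let the $f_\nu$ be linearly independent continuous linear functionals with $\|f_\nu\|\to0$. Then $f_\nu\to f$, and also $f_\nu\to^\tau f$, because weakly convergent sequences are bounded.

Every weak neighborhood $U$ of $0$ contains the common kernel of finitely many functionals $\varphi_1,\dots,\varphi_n$. A linear functional bounded below on $U$ vanishes on that kernel, and so lies in the span of the $\varphi_i$. At most $n$ of the $f_\nu$ do so. Thus (α) fails at $0$.

**EXAMPLE 2** (pointwise convergence and (α), (β), (γ) do not imply τ-convergence). On $E=L^2(0,1)$ put $J(u)=\int_0^1|u'|^2$ for $u\in H^1(0,1)$, and $J(u)=+\infty$ otherwise. Define
$$f=J\ \text{ on }\{u\in H^1\mid u(0)=u(1)=0\},\qquad f_\nu=J\ \text{ on }\{u\in H^1\mid u(1)=\nu u(0)\},$$
with the value $+\infty$ elsewhere. These convex functions, and $J$, are closed. Indeed, a sequence converging in $L^2$ with $J$ bounded converges weakly in $H^1$, and so its endpoint values converge.

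If $(u(0),u(1))\ne(0,0)$, then $u(1)=\nu u(0)$ for at most one $\nu$. Hence $f_\nu\to f$. We have $f_\nu\ge J$ with equality on $D$, and $J$ is weakly lower semicontinuous, so (α) and (β) hold with no index disregarded. Condition (γ) is vacuous because $D$ is dense.

However, $u_\nu(s)=s+(1-s)/\nu$ converges in norm to $u(s)=s$, while $f_\nu(u_\nu)\le1$ and $f(u)=+\infty$. Thus (τ2) fails.

The examples correspond to two steps in [3]. The proof of Theorem 1 there treats the weak topology as if it were first countable. The proof of Lemma 5 there takes for granted that, if $x\in\operatorname{cl}D\setminus D$, some segment from $(x,a)$ to $\operatorname{epi}f$ passes strictly below the graph of $f$ over a point of $D$. This is condition (b) below, and it is exactly what is needed.

**THEOREM 2.** *Suppose that $f$ is a closed convex function on a reflexive Banach space. Then the following are equivalent.*

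(a) *Every sequence of closed convex functions that converges pointwise to $f$ and satisfies (α), (β), (γ) is τ-convergent to $f$.*

(b) *If $x\in\operatorname{cl}D$ and $a\in\mathbb R$ satisfy (3.1), then $f(x)\le a$.*

Condition (b) says that on $\operatorname{cl}D$ the function $f$ is the supremum of the extrapolations of its secants. That supremum is the construction used for smallest convex extensions by Dragomirescu and Ivan [7]; see also [8, proof of Theorem 4.1].

*Proof.* Assume (b). As in Theorem 1(iii), (τ1) holds and (2.1) forces $x\in\operatorname{cl}D$. Lemma 1 gives (3.1), so $f(x)\le a$. This proves (a).

Now suppose that $x\in\operatorname{cl}D$ and a real number $a<f(x)$ satisfy (3.1). We construct a sequence that violates (a). Let $H$ be the set of continuous affine minorants of $f$, so that $f=\sup H$. We first show that for each $y\in D$ and $\epsilon>0$ there is $h\in H$ with
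$$h(x)\le a,\qquad h(y)>f(y)-\epsilon. \tag{4.1}$$

Let $G$ be the closed convex hull of $\operatorname{epi}f$ and $p=(x,a)$, and suppose that $(y,b)\in G$. The midpoint of $(y,b)$ and $(y,f(y))$ is a limit of points $(1-t_k)p+t_kq_k$ with $q_k\in\operatorname{epi}f$ and $t_k\in[\tfrac12,1]$. Along a subsequence $t_k\to t\ge\tfrac12$, and then $q_k$ converges to some $(z,c)\in\operatorname{epi}f$. Hence $y=(1-t)x+tz$ and, by (3.1),
$$\tfrac12\big(b+f(y)\big)=(1-t)a+tc\ge f(y).$$
So $b\ge f(y)$. Consequently $(y,f(y)-\epsilon)\notin G$, and a closed hyperplane separates this point strictly from $G$. The hyperplane is not vertical, because $(y,f(y))\in G$. It is therefore the graph of an $h\in H$ satisfying (4.1).

Choose $x_\nu\in D$ converging in norm to $x$, and put
$$f_\nu=\sup_{h\in H}\big[\,h-(h(x_\nu)-a)^+\big],$$
where $r^+=\max\{r,0\}$. Then
$$f_\nu(x_\nu)\le a,\qquad f-(f(x_\nu)-a)^+\le f_\nu\le f. \tag{4.2}$$
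Thus $f_\nu$ is closed and convex, with domain $D$. This gives (β), (γ), and pointwise convergence outside $D$.

For $y\in D$ and $\epsilon>0$, take $h$ as in (4.1). Then $(h(x_\nu)-a)^+\to0$. So for large $\nu$, on the weak neighborhood $\{h>f(y)-\epsilon\}$ of $y$,
$$f_\nu\ge h-\epsilon>f(y)-2\epsilon\ge f_\nu(y)-2\epsilon .$$
This gives both (α) and $f_\nu(y)\to f(y)$. But $f_\nu(x_\nu)\le a<f(x)$, so (τ2) fails. ∎

**COROLLARY 2A.** *Suppose that $E$ is an infinite-dimensional reflexive Banach space. Then, for pointwise convergent sequences of closed convex functions, the conjunction of (α), (β), (γ) is in general neither necessary nor sufficient for τ-convergence to the same limit.*

*Proof.* Example 1 shows that it is not necessary. To see that it is not sufficient, take linearly independent vectors $e_k$ with $\|e_k\|\to0$. The closed convex hull $K$ of $\{\pm e_k\}$ is compact. Its gauge $f$ is a closed convex function whose domain $D=\bigcup_n nK$ is an infinite-dimensional linear subspace. This subspace is not closed, since otherwise Baire's theorem would make it locally compact.

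Take $x\in\operatorname{cl}D\setminus D$. If $z$ and $(1-t)x+tz$ both lie in $D$, then $t=1$. Hence (3.1) holds for every $a$, although $f(x)=+\infty$. So (b) fails, and by Theorem 2 so does (a). ∎
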